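# Robust Bayes Ranges for Topic Models When the Reduced-Form Prior Is Uncertain

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Montiel Olea and Nesbit (2024) characterize the range of posterior means of a functional in Latent Dirichlet Allocation, holding fixed the prior on the term-document probabilities. They leave open the case in which that prior varies. We show that fixing it has a cost. If the model has a redundant topic, and fewer topics than terms and documents, their range under a Dirichlet prior is inconsistent for the identified interval of some continuous functional, and their approximation theorem fails. We then let a fraction $\varepsilon$ of the prior be arbitrary and give the resulting range in closed form. For fixed dimensions, fixed $\varepsilon\in(0,1/2]$ and documents of comparable length, this range converges to the identified interval at every matrix in the support of the prior, with no rank or regularity condition. For Dirichlet priors we bound its error in finite samples. In fixed dimensions with equal document lengths, and for semialgebraic functionals, it overshoots by at most a logarithmic factor more than any uniformly valid confidence interval must. We also determine how fast $\varepsilon$ may vanish when a topic is redundant.

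## 1 Introduction

This paper concerns prior sensitivity in the Latent Dirichlet Allocation (LDA) of Blei, Ng and Jordan (2003). The model writes the $V\times D$ matrix of term-document probabilities as $P=B\Theta$. The columns of $B$ are $K$ topics, and the columns of $\Theta$ are the documents' topic shares.

Ke, Montiel Olea and Nesbit (2024), henceforth KMN, show that $(B,\Theta)$ is not identified. Following Giacomini and Kitagawa (2021), they fix a prior $\pi_P$ on $P$ and consider all priors on $(B,\Theta)$ that induce it. Their Theorem 2 gives the range of posterior means of a functional $\lambda(B,\Theta)$ over this class. Their Theorem 3 states that, for long documents, this range is close to the range of $\lambda$ over the nonnegative matrix factorizations (NMFs) of the Maximum Likelihood estimator. The proof argues that both converge to the identified interval. In their Section 4.1, KMN propose letting $\pi_P$ vary as a question for future work, particularly for short documents.

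Our first result (Theorem 1) shows that the question also matters for long documents. Suppose that $K<V$, $K\le D$, and fewer than $K$ topics suffice to generate the data. KMN's Theorem 3 allows this case. Their range under a Dirichlet prior then misses part of the identified interval of some functional, however long the documents are, and their Theorem 3 is false.

We therefore require only that the prior on $P$ dominate $(1-\varepsilon)\pi_P$, where $0<\varepsilon\le1/2$. This gives the following results.

* **The range** (Theorem 2). It has a closed form, which reduces to KMN's at $\varepsilon=0$. For every corpus it lies, up to explicit errors, between two ranges of $\lambda$ over *approximate* NMFs.
* **Coverage** (Theorem 3). Under a Dirichlet prior, the expected amount by which the range falls short of the identified interval is exponentially small in $V$, once the total word count $N$ exceeds a multiple of $K^2V\log N$. This holds for every true matrix, however short the individual documents are.
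* **Convergence** (Theorem 4). In fixed dimensions and with comparable document lengths, the range converges to the identified interval at every matrix in the support of $\pi_P$. For Lipschitz functionals and Dirichlet priors whose topic parameter is at least $1/(V-1)$, the rate is $(\log N/N)^{1/2}$ at rank $K$ and $(\log N/N)^{1/4}$ at every lower rank. These two rates hold at almost every point of any path that smooths the true matrix towards the uniform one.
* **Sharpness** (Theorems 5 and 6). No uniformly valid confidence interval improves on the exponent $1/4$. At matrices with a redundant topic, we give a necessary and sufficient condition on a vanishing $\varepsilon$ for consistency.

OVERVIEW OF THE ALGORITHMS: The new range requires the output of KMN's first algorithm, the marginal likelihood, and one more optimization for each endpoint. Its approximation replaces the exact NMFs in KMN's second algorithm by all factorizations whose likelihood is within a tolerance of the maximum.

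Several of our tools are classical. Contamination classes, and the reduction to point masses behind Theorem 2(a), are studied by Berger and Berliner (1986) and Sivaganesan and Berger (1989). Wasserman (1989) connects them with likelihood regions. Giacomini, Kitagawa and Volpicella (2022) use related mixtures to express doubt about identifying assumptions. The inequality behind Theorem 3(a) is that of Robbins (1970). Level sets with a diverging tolerance come from Chernozhukov, Hong and Tamer (2007); see also Chen, Christensen and Tamer (2018).

The closest result on ranges of posterior means is the consistency theorem of Giacomini and Kitagawa (2021). It assumes that the identified set is continuous at the true reduced form, which fails with a redundant topic. Known rates for topic models mostly concern point estimation. Chen et al. (2023) identify the topics by minimum volume. Wang (2019) and Do et al. (2025) allow degenerate or overfitted topics, but treat the shares as actual Dirichlet draws. Fourth-root rates for overfitted mixtures go back to Chen (1995). Here the shares are unrestricted and the target is the whole identified interval.

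Section 2 sets out the model, and Section 3 treats redundant topics. Section 4 contains the main results. Section 5 describes the algorithms, Section 6 gives an example, and Section 7 concludes. Proofs are in the Appendix.

## 2 Statistical Model

Let $V,D,K\ge2$. Let $\Gamma_K$ be the set of pairs of column-stochastic matrices $(B,\Theta)$ of sizes $V\times K$ and $K\times D$, with columns $\beta_k$ and $\theta_d$. Let $S^K$ be the set of their products.

Document $d$ consists of $N_d\ge1$ independent draws from column $d$ of $P_0\in S^K$, and documents are independent. Write $N=\sum_dN_d$ and $N_{\min}=\min_dN_d$. If term $v$ occurs $n_{vd}$ times in document $d$, the corpus $\mathcal C$ has likelihood
$$L(P)=\prod_{v,d}P_{vd}^{\,n_{vd}}.$$
Let $\hat P$ maximize $L$ over $S^K$. Given a prior $\pi_P$ on $S^K$, put
$$Z=\int L\,d\pi_P,\qquad \Omega=\log\{L(\hat P)/Z\}\ge0.$$
Posterior statements presuppose $Z>0$.

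A *Dirichlet prior* makes the columns of $B$ and $\Theta$ independent and symmetric Dirichlet, with parameter $\eta>0$ for $B$ and $\alpha>0$ for $\Theta$. We use the same name for the prior it induces on $P$, and write $\bar\eta=\min\{\eta,1\}$.

The norm $\|A\|$ is the largest $\ell_1$ norm of a column of $A$. It is submultiplicative and equals one on column-stochastic matrices. The distance between two pairs is $\|B-\tilde B\|+\|\Theta-\tilde\Theta\|$.

The functional $\lambda:\Gamma_K\to[0,1]$ is continuous; its restriction to $[0,1]$ is a normalization. Let
$$\mathcal F(P)=\{(B,\Theta)\in\Gamma_K:B\Theta=P\}.$$
Write $\underline\lambda(P)$ and $\overline\lambda(P)$ for the minimum and maximum of $\lambda$ on $\mathcal F(P)$, and $I(P)=[\underline\lambda(P),\overline\lambda(P)]$. We call $I(P_0)$ the *identified interval*. An interval $[l,u]$ has
$$\text{shortfall}=\max\{l-\underline\lambda(P_0),\ \overline\lambda(P_0)-u,\ 0\},\qquad 
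\text{excess}=\max\{\underline\lambda(P_0)-l,\ u-\overline\lambda(P_0),\ 0\}.$$
The larger of the two is its Hausdorff distance $d_H$ from $I(P_0)$.

In the *long-document limit*, $V,D,K,P_0,\lambda$ and $\pi_P$ are fixed, $N\to\infty$, and $N_{\min}/N$ stays bounded away from zero.

## 3 Identification with a Redundant Topic

Let $\Pi_0$ be the set of priors on $\Gamma_K$ under which $B\Theta$ has law $\pi_P$. Theorem 2 of KMN states that the infimum and supremum of the posterior mean of $\lambda$ over $\Pi_0$ are
$$\underline m_0=\mathbb E_{\pi_P}[\underline\lambda(P)\mid\mathcal C],\qquad \overline m_0=\mathbb E_{\pi_P}[\overline\lambda(P)\mid\mathcal C].\tag{1}$$
Write $\mathcal R_0=[\underline m_0,\overline m_0]$. Their Theorem 3 asserts that $d_H(\mathcal R_0,I(\hat P))\to0$ in probability, for every $P_0\in S^K$ and every prior whose posterior is weakly consistent.

**Theorem 1.** *Let $K<V$, $K\le D$ and $M>K$. There are continuous functionals $\lambda_1,\dots,\lambda_M$, invariant to topic permutations, with the following properties.*

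*(a) $\overline\lambda_j(P_0)=1$ for every $j$ and every $P_0\in S^{K-1}$. Yet if $\pi_P$ gives probability one to matrices of rank $K$, as every Dirichlet prior does, then for every corpus*
$$\sum_{j=1}^M\overline m_0(\lambda_j)\le K.$$

*(b) At every $P_0\in S^{K-1}$, there are an index $j$ and a prior with weakly consistent posterior for which $d_H(\mathcal R_0,I(\hat P))$ does not tend to zero in probability in the long-document limit. If all columns of $P_0$ put probability one on the first term, this happens for every Dirichlet prior.*

*Proof.* See Appendix A.2. ∎

The reason is simple. When $P$ has rank $K$, all topics in all of its factorizations lie in its column space. A spare topic at $P_0$ can point anywhere, but each posterior draw confines it to one subspace. Thus $\overline\lambda$ can be discontinuous at $P_0$, whereas KMN's proof relies on its continuity.

Bounded reweighting of $\pi_P$ does not help. If the density relative to $\pi_P$ may vary between $c_1>0$ and $c_2$, the bound in (a) becomes $Kc_2/c_1$, and $M$ can be taken much larger than this.

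## 4 Prior-Robust Bayesian Analysis

### 4.1 Range of Posterior Means

For $0<\varepsilon\le1/2$, define
$$\Pi_\varepsilon=\{\pi:\ \pi(B\Theta\in S)\ge(1-\varepsilon)\,\pi_P(S)\text{ for all measurable }S\subset S^K\}.$$
The remaining mass $\varepsilon$ is unrestricted. It may express other hyperparameters, anchor words, or fewer topics. Let $\underline m_\varepsilon$ and $\overline m_\varepsilon$ be the infimum and supremum of the posterior mean over $\Pi_\varepsilon$, and let $\mathcal R_\varepsilon=[\underline m_\varepsilon,\overline m_\varepsilon]$. Put
$$w(P)=\frac{\varepsilon L(P)}{\varepsilon L(P)+(1-\varepsilon)Z}.$$
For $\tau\ge0$, let $J(\tau)=[\underline J(\tau),\overline J(\tau)]$ run from the minimum to the maximum of $\lambda$ over the approximate NMFs
$$\{(B,\Theta)\in\Gamma_K:\ L(B\Theta)\ge e^{-\tau}L(\hat P)\}.$$

**Theorem 2.** *For every prior $\pi_P$ and every corpus:*

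*(a)*
$$\overline m_\varepsilon=\max_{(B,\Theta)\in\Gamma_K}\big\{(1-w(B\Theta))\,\overline m_0+w(B\Theta)\,\lambda(B,\Theta)\big\}.\tag{2}$$

*(b) For $x\ge0$,*
$$\overline J(\Omega-x)-e^{-x}/\varepsilon\ \le\ \overline m_\varepsilon\ \le\ \overline J(\Omega+x)+2e^{-x},$$
*where the first inequality requires $x\le\Omega$.*

*Applying these statements to $1-\lambda$ gives the corresponding ones for $\underline m_\varepsilon$.*

*Proof.* See Appendix A.3. ∎

Part (b) is a finite-sample counterpart of KMN's approximation. It shows that the appropriate likelihood tolerance is $\Omega$, whereas exact NMFs of $\hat P$ correspond to a tolerance of zero.

### 4.2 Coverage

A *robust credible set* of level $1-a$ is a set to which $\lambda$ belongs with posterior probability at least $1-a$ under every prior in $\Pi_\varepsilon$.

**Theorem 3.** *Let the dimensions, the document lengths and $P_0\in S^K$ be arbitrary.*

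*(a) For any prior with $Z>0$ almost surely, every robust credible set of level $1-a$ contains all of $\lambda(\mathcal F(P_0))$ with probability at least*
$$1-\frac{a(1-\varepsilon)}{(1-a)\varepsilon}.$$

*(b) For a Dirichlet prior, the expected shortfall of $\mathcal R_\varepsilon$ is at most $\zeta/\varepsilon$, where*
$$\zeta=\left(\frac{CK^2V\log N}{N}\right)^{\bar\eta(V-1)/2}$$
*and $C$ depends only on $\eta$.*

*Proof.* See Appendix A.4. ∎

Only the total number of words enters (b). By Markov's inequality, widening $\mathcal R_\varepsilon$ by $\zeta/(a\varepsilon)$ on each side gives a confidence interval for $I(P_0)$ of level $1-a$, uniformly over $S^K$.

### 4.3 Approximation to the Identified Interval

It remains to control the excess. Define
$$h(P)=\sum_dN_d\sum_v\big(\sqrt{P_{vd}}-\sqrt{P_{0,vd}}\big)^2,$$
$$\omega(x)=\max\{\operatorname{dist}(\lambda(B,\Theta),I(P_0)):\ (B,\Theta)\in\Gamma_K,\ h(B\Theta)\le x\}.$$

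Explicit rates need two more definitions. The smoothing matrices are
$$A_s=e^{-s}\,\mathrm{Id}+(1-e^{-s})\mathbf 1\mathbf 1'/V.$$
They satisfy $A_sA_t=A_{s+t}$ and preserve rank, and for $s\ge0$ they map $S^K$ into itself. The condition number of $P$ is
$$\chi(P)=\min\{\|G\|:\ PGP=P,\ GPG=G\}.$$
It is finite at every rank.

**Theorem 4.**

*(a) Let $\pi_P$ be any prior and $P_0$ any point of its support. Fix $\varepsilon$, and let $\tau_N\to\infty$ with $\tau_N/N\to0$. In the long-document limit, both $\mathcal R_\varepsilon$ and $J(\tau_N)$ converge to $I(P_0)$ in probability. In particular, $d_H(\mathcal R_\varepsilon,J(\tau_N))\to0$ in probability.*

*(b) Let $\pi_P$ be Dirichlet, $N\ge K(V+D)$, $P_0\in S^K$ and $x>0$. With probability at least $1-e^{-x}$, the excess of $\mathcal R_\varepsilon$ is at most*
$$\omega\big(CK(V+D)\log N+6x\big)+2e^{-x},$$
*where $C$ depends only on $\alpha$ and $\eta$.*

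*(c) In the setting of (b), let $\lambda$ be 1-Lipschitz and $\bar\eta(V-1)\ge1$. Take $P_*\in S^K$ with $\chi(P_*)\le\chi$. Put $\gamma=1/2$ if $P_*$ has rank $K$, and $\gamma=1/4$ otherwise. If $\mathbb E_s$ denotes expectation under $P_0=A_sP_*$, then*
$$\int_0^1\mathbb E_s\,d_H\big(\mathcal R_\varepsilon,I(A_sP_*)\big)\,ds\le\frac{CV}{\varepsilon}\left(\frac{(V+D)\log N}{N_{\min}}\right)^{\gamma},$$
*where $C$ depends only on $K,\chi,\alpha,\eta$. In the long-document limit with $\varepsilon$ fixed, the integrand is $O((\log N/N)^\gamma)$ for almost every $s\in[0,1]$.*

*Proof.* See Appendix A.5. ∎

Part (a) gives the convergence sought in KMN's Theorem 3, after both of their intervals are enlarged. It allows redundant topics, zero probabilities and discontinuous identified sets. It covers every prior that KMN allow, because weak consistency forces $P_0$ into the support. Unlike their statement, it asks for comparable document lengths.

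The main step behind (c) is Lemma 3 in the Appendix. It turns an approximate NMF of a matrix of any rank into an exact NMF of a slightly smoothed matrix.

### 4.4 Sharpness

Fix $a<1/2$. Call an interval estimator *honest* if, under every $P\in S^K$, it contains $I(P)$ with probability at least $1-a$. Call $P_0$ *interior of rank $r$* if it has rank $r$ and a strictly positive factorization with $r$ topics.

**Theorem 5.** *Under $P_0$, with probability at least $1/2-a$, the excess of any honest interval is at least:*

*(a) $\omega(1/4)$, for every $P_0$ and $\lambda$;*

*(b) $cN^{-1/4}$, with $c>0$ independent of the document lengths, if $P_0$ is interior of rank $r<K\le\min\{V,D\}$ and $\lambda$ is a positive multiple of the smaller of the $K$th singular values of $B$ and $\Theta$;*

*(c) $\{\sqrt{VD}/(24N)\}^{1/2}$, if $V$ is even, all entries of $P_0$ equal $1/V$, the lengths are equal, $N\ge K(V+D)$, and $\lambda=\{h(B\Theta)/(2N)\}^{1/2}$.*

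*Proof.* See Appendix A.6. ∎

Part (b) matches the exponent in Theorem 4(c). The functional in (c) has $\omega(x)\le\sqrt{x/(2N)}$. Hence, for fixed $K$ and comparable $V$ and $D$, no honest interval can avoid the factor $V+D$ in Theorem 4(b).

Part (a) gives a comparison at every $P_0$. Fix the dimensions, take equal lengths and a Dirichlet prior, and let $\lambda$ be semialgebraic, as Herfindahl indices are. Then $\omega(x)=\phi(x/N)$ for a semialgebraic function $\phi$ with $\phi(0+)=0$. Such a function either vanishes near zero or is asymptotic to a positive multiple of $u^q$, for some $q>0$.

In the first case, Theorem 4(b) makes the excess of $\mathcal R_\varepsilon$ smaller in probability than any power of $1/N$. In the second, taking $x=q\log N$ shows that it is $O_p((\log N/N)^q)$. Every honest interval then has excess at least $cN^{-q}$ with probability at least $1/2-a$.

Our last theorem locates the transition between Theorems 1 and 4.

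**Theorem 6.** *Let $K<V$, $K\le D$ and $P_0\in S^{K-1}$, let $\pi_P$ be Dirichlet, and let $\varepsilon_N\in(0,1/2]$. In the long-document limit, $\mathcal R_{\varepsilon_N}\to I(P_0)$ in probability for every continuous $\lambda$ if and only if $\varepsilon_Ne^{\Omega}\to\infty$ in probability.*

*If $\alpha=\eta=1$ and $P_0$ is interior of rank $r$, this condition is equivalent to*
$$\varepsilon_N\,N^{\rho/2}(\log N)^{1-\mu}\to\infty.$$
*Here*
$$\rho=r(V+D-r)-D+\min_{j\in\{0,\dots,K-r\}}\{j(D-r)+(K-r-j)(V-r-j)\},$$
*and $\mu\in\{1,2\}$ is the number of minimizers.*

*Proof.* See Appendix A.7. ∎

The constants $\rho$ and $\mu$ come from volume calculations of Aoyagi and Watanabe (2005) and Hayashi (2021).

## 5 Robust Bayes Algorithms

**Algorithm 1 (the range).**

1. Compute $\underline m_0$ and $\overline m_0$ from posterior draws of $P$, as in KMN.
2. Compute the marginal likelihood $Z$.
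3. Solve (2) and the corresponding minimization.

**Algorithm 2 (the approximation).**

1. Compute $L(\hat P)$ and choose a tolerance $\tau$.
2. Minimize and maximize $\lambda$ subject to $\log L(B\Theta)\ge\log L(\hat P)-\tau$.

Theorem 2(b) suggests $\tau=\Omega$. Under the conditions of Theorem 4(a), the choice $\tau=\log N$ is also consistent and needs no posterior computation. Both algorithms involve nonconvex problems, as KMN's do. Our results concern their exact solutions, and we make no claim about running time.

## 6 Illustrative Example

KMN revisit Hansen, McMahon and Prat (2018) by comparing topic concentration before and after a policy change. The failure in Theorem 1 also affects this kind of functional. Let $D$ be even, let $H_d=\sum_k\theta_{kd}^2$ be the Herfindahl index, and consider, without rescaling,
$$\lambda=\frac2D\sum_{d\le D/2}(H_{d+D/2}-H_d).$$

**Proposition 1.** *Suppose that $P_0$ is generated by $r$ topics, with $2r\le K\le\min\{V,D\}$. Suppose also that documents $d$ and $d+D/2$ have the same length and the same shares of these topics. Then $I(P_0)\supset[-1/(2r),1/(2r)]$. However, for every Dirichlet prior and all such document lengths,*
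$$\mathbb E\max\{|\underline m_0|,|\overline m_0|\}\le\sqrt{K(K+1)/D}.$$

*Proof.* See Appendix A.8. ∎

In this design the data cannot rule out that concentration halved or doubled. With many documents, $\mathcal R_0$ nevertheless reports an effect close to zero. By Theorem 3(b), $\mathcal R_\varepsilon$ retains the whole identified interval, up to an expected error of $\zeta/\varepsilon$ on the normalized scale. The bound in Proposition 1 is uninformative at the dimensions of KMN's application ($K=40$, $D=148$), so we draw no conclusion about their empirical findings.

## 7 Conclusion

With a fixed Dirichlet prior on the term-document probabilities, the range of posterior means can be inconsistent as soon as one topic is redundant. Freeing a fixed fraction of that prior restores consistency in the long-document limit at every matrix in the model, and gives finite-sample bounds on the shortfall and the excess. The explicit exponents $1/2$ and $1/4$ are proved for almost every smoothing level. At the remaining matrices our bound is expressed through $\omega$. We do not claim that the dependence on the dimensions in Theorem 4(c) is the best possible.

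## A Appendix

The constants $c,C>0$ may change from line to line. Inequalities between matrices are entrywise, and $|\cdot|$ is the Euclidean norm.

### A.1 Two Likelihood Bounds

Write $\mathrm{LR}(P)=L(P)/L(P_0)$. Let $\tilde p_d$ be the empirical term distribution of document $d$, and put
$$W=\sum_dN_d\,\mathrm{KL}(\tilde p_d\,\|\,p_{0d}).$$
Since $W$ is at most Pearson's statistic, $\mathbb EW\le D(V-1)$. Pinsker's inequality gives
$$\|p_d-p_{0d}\|_1^2\le4\,\mathrm{KL}(\tilde p_d\|p_d)+4\,\mathrm{KL}(\tilde p_d\|p_{0d}).$$
Therefore
$$\log\mathrm{LR}(P)=W-\sum_dN_d\,\mathrm{KL}(\tilde p_d\|p_d)\le\min\Big\{W,\ 2W-\tfrac14N_{\min}\|P-P_0\|^2\Big\}.\tag{3}$$

For $u>0$, the set $\{P\ge e^{-u}P_0\}$ is a neighborhood of $P_0$ in $S^K$, and $\mathrm{LR}\ge e^{-uN}$ on it. If $P_0$ is in the support of $\pi_P$, this set has prior mass $c_u>0$. Thus
$$Z/L(P_0)\ge c_ue^{-uN}.\tag{4}$$
In the long-document limit, (3) and (4) imply that $\Omega=o_p(N)$ and that the posterior is weakly consistent.

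### A.2 Proof of Theorem 1

(a) Because $K<V$, there are probability vectors $b_1,\dots,b_M\in\mathbb R^V$ of which any $K+1$ are linearly independent. Choose $z>0$ so that this remains true when each vector is moved by less than $z$ in $\ell_1$. Define
$$\lambda_j(B,\Theta)=\max_k\big(1-\|\beta_k-b_j\|_1/z\big)^+.$$
If $P_0\in S^{K-1}$, append $b_j$ with zero shares to a factorization with $K-1$ topics. This shows that $\overline\lambda_j(P_0)=1$.

If $P$ has rank $K$, every pair in $\mathcal F(P)$ has $\operatorname{col}B=\operatorname{col}P$. Hence $\overline\lambda_j(P)>0$ requires $\operatorname{col}P$ to contain a vector at distance less than $z$ from $b_j$. This can hold for at most $K$ indices, so $\sum_j\overline\lambda_j(P)\le K$. Now use (1).

(b) A Dirichlet prior and the point mass at $P_0$ both have weakly consistent posteriors. The sum $\sum_j\overline m_0(\lambda_j)$ is at most $K$ under the first and equals $M$ under the second. The two sums cannot both approach $\sum_j\overline\lambda_j(\hat P)$. If every document uses only the first term, then $\hat P=P_0$, so the Dirichlet prior is one that fails. ∎

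### A.3 Proof of Theorem 2

(a) Let $U$ be the right side of (2). By its definition, every $P\in S^K$ satisfies
$$(1-\varepsilon)Z(\overline m_0-U)+\varepsilon L(P)\big(\overline\lambda(P)-U\big)\le0.$$
Under $\pi\in\Pi_\varepsilon$, the law of $B\Theta$ is $(1-\varepsilon)\pi_P+\varepsilon q$ for some probability measure $q$. Integrate the display with respect to $q$ and use $\lambda(B,\Theta)\le\overline\lambda(B\Theta)$. This gives $\int(\lambda-U)L\,d\pi\le0$, so $\overline m_\varepsilon\le U$.

Conversely, let $(B,\Theta)$ attain the maximum in (2), and take $\pi_1\in\Pi_0$. The prior $(1-\varepsilon)\pi_1+\varepsilon\delta_{(B,\Theta)}$ belongs to $\Pi_\varepsilon$. Its posterior mean is
$$(1-w(B\Theta))\,\mathbb E_{\pi_1}[\lambda\mid\mathcal C]+w(B\Theta)\,\lambda(B,\Theta).$$
By (1), the supremum of this expression over $\pi_1$ is $U$.

(b) Every prior in $\Pi_\varepsilon$ has marginal likelihood at least $Z/2$. It therefore gives posterior probability at most $2e^{-x}$ to $\{L<e^{-x}Z\}$. On the complement, $\lambda\le\overline J(\Omega+x)$. This proves the upper bound.

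A pair attaining $\overline J(\Omega-x)$ has $L\ge e^xZ$, and hence $1-w\le e^{-x}/\varepsilon$. Inserting it in (2) gives the lower bound. ∎

Inserting the extremal pairs of $\mathcal F(P_0)$ in (2) and in its analogue for $\underline m_\varepsilon$ also gives
$$\text{shortfall of }\mathcal R_\varepsilon\ \le\ 1-w(P_0)\ \le\ \min\Big\{1,\frac{Z}{\varepsilon L(P_0)}\Big\}.\tag{5}$$

### A.4 Proof of Theorem 3

(a) For each pair in $\mathcal F(P_0)$, some prior in $\Pi_\varepsilon$ gives it posterior mass at least $w(P_0)$. If $w(P_0)>a$, a robust credible set must therefore contain all of $\lambda(\mathcal F(P_0))$. The event $w(P_0)\le a$ is
$$\frac{Z}{L(P_0)}\ge\frac{\varepsilon(1-a)}{a(1-\varepsilon)}.$$
Since $\mathbb E[Z/L(P_0)]\le1$, Markov's inequality gives the claim.

For (b) we need a small-ball estimate whose constant does not depend on $V$.

**Lemma 1.** *If $\beta$ is symmetric Dirichlet$(\eta)$ on $V\ge2$ coordinates, then every $\ell_1$ ball of radius $z$ in $\mathbb R^V$ has probability at most $(Cz)^{\bar\eta(V-1)}$, where $C$ depends only on $\eta$.*

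*Proof.* By Stirling's formula, the density is at most $C^VV^{V\eta}\prod_v\beta_v^{\eta-1}$.

If $\eta\ge1$, the arithmetic-geometric mean inequality bounds this by $C^VV^V$. The projection of the ball on $V-1$ coordinates has volume $(2z)^{V-1}/(V-1)!$. The probability is thus at most $C^Vz^{V-1}$.

If $\eta<1$, let $b$ be the center of the ball and put $u=z/V$. On the event that coordinate $j$ is the largest, $\beta_j^{\eta-1}\le V$. The indicator of the ball is at most $e^V\prod_{v\ne j}e^{-|\beta_v-b_v|/u}$. Splitting the integral at $y=u$ gives
$$\int_0^\infty y^{\eta-1}e^{-|y-b_v|/u}\,dy\le(\eta^{-1}+2)u^\eta.$$
Integrate over the coordinates other than $j$, and sum over $j$. The probability is at most
$$V^2C^VV^{V\eta}(z/V)^{\eta(V-1)}\le C^Vz^{\eta(V-1)}.$$

In both cases the factor $C^V$ can be absorbed, because $V\le2(V-1)$. ∎

(b) Let $g=(N_d/N)_d$, and let $\hat f$ be the vector of term frequencies in the pooled corpus. Put $y=2\sqrt{V\log N/N}$. Apply Hoeffding's inequality to each subset of the vocabulary. Under any $P$,
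$$\Pr\nolimits_P(\|\hat f-Pg\|_1>y)\le2^Ve^{-Ny^2/2}\le N^{-V}.$$
Let $\mathcal A=\{\|\hat f-P_0g\|_1\le y\}$. Since $Z$ is the prior predictive probability of the corpus,
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{Z}{L(P_0)}\Big]\le\int\Pr\nolimits_P(\mathcal A)\,d\pi_P\le N^{-V}+\pi_P\big(\|Pg-P_0g\|_1\le2y\big).$$

To bound the last term, condition on $\Theta$ and choose $k$ with $(\Theta g)_k\ge1/K$. Then condition on all the other topics. The event confines $\beta_k$ to an $\ell_1$ ball of radius at most $2Ky$. By Lemma 1, its probability is at most $(CKy)^{\bar\eta(V-1)}$.

By (5), the expected shortfall is at most
$$N^{-V}+\varepsilon^{-1}\big\{N^{-V}+(CKy)^{\bar\eta(V-1)}\big\}.$$
After enlarging $C$, this is at most $\zeta/\varepsilon$. ∎

### A.5 Proof of Theorem 4

**Part (a).** By (3), every pair entering $J(\tau)$ satisfies
$$\|B\Theta-P_0\|^2\le4(\tau+2W)/N_{\min}.$$
By compactness, pairs whose products tend to $P_0$ approach $\mathcal F(P_0)$. The excess of $J(\tau)$ therefore vanishes in probability whenever $\tau=o_p(N)$. This applies to $\tau_N$ and to $\Omega+\sqrt N$. By Theorem 2(b), the excess of $\mathcal R_\varepsilon$ vanishes as well.

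Next consider the shortfall. By (3), $J(\tau_N)\supset I(P_0)$ whenever $W\le\tau_N$, an event whose probability tends to one.

For $\mathcal R_\varepsilon$, apply (1) with the reduced-form prior $(1-\varepsilon)\pi_P+\varepsilon\delta_{P_0}$. All priors on $\Gamma_K$ that induce it belong to $\Pi_\varepsilon$. The shortfall is thus at most its posterior probability of $P\ne P_0$, which is at most
$$\varepsilon^{-1}\int_{P\ne P_0}\mathrm{LR}\,d\pi_P.$$
For fixed $z>0$, the integral over $\|P-P_0\|\ge z$ vanishes in probability by (3). The rest has expectation at most $\pi_P(0<\|P-P_0\|<z)$, which tends to zero with $z$. ∎

**Part (b).** Put $p=K(V+D)$. In this part, constants depend only on $\alpha$ and $\eta$.

**Lemma 2.** *For any $(B,\Theta)\in\Gamma_K$ with product $P$, the set*
$$\mathcal N=\{(\tilde B,\tilde\Theta)\in\Gamma_K:\ \tilde B\ge(1-1/N)B,\ \tilde\Theta\ge(1-1/N)\Theta\}$$
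*has prior probability at least $N^{-Cp}$. On it, $L(\tilde B\tilde\Theta)\ge L(P)/16$ and $h(\tilde B\tilde\Theta)\ge h(P)/2-4$.*

*Proof.* Consider one column $b$, with $n\le N$ coordinates and Dirichlet parameter $\kappa$. Its allowed set is the image of the simplex under $y\mapsto(1-1/N)b+y/N$.

If $\kappa\ge1$, the density at the image of $y$ is at least $N^{-n(\kappa-1)}$ times the density at $y$. The probability is then at least $N^{-n\kappa}$. If $\kappa<1$, the density is at least $\Gamma(\kappa)^{-n}/2$ and the volume is at least $N^{-2n}$. Multiplying over columns gives the first claim.

On $\mathcal N$ we have $\tilde B\tilde\Theta\ge(1-1/N)^2P$. Since $(1-1/N)^{2N}\ge1/16$, the likelihood bound follows. The same inequality gives $\|\tilde B\tilde\Theta-P\|\le4/N$. Using $(\sqrt u-\sqrt v)^2\le|u-v|$, we obtain $h(P)\le2h(\tilde B\tilde\Theta)+8$. ∎

We now use a fractional moment of the likelihood ratio, as in Zhang (2006). Independence gives $\mathbb E\,\mathrm{LR}(P)^{1/2}\le e^{-h(P)/2}$. Hence, with probability at least $1-e^{-x}$,
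$$\int\mathrm{LR}^{1/2}e^{h/2}\,d\pi_P\le e^x.$$
On this event, restrict the integral to the set in Lemma 2 and take logarithms. Simultaneously for all $P\in S^K$,
$$h(P)\le-2\log\mathrm{LR}(P)+4x+Cp\log N.$$

Lemma 2 at a factorization of $P_0$ also gives $Z\ge N^{-Cp}L(P_0)$. Therefore $L(P)\ge e^{-x}Z$ implies $h(P)\le6x+Cp\log N$. The excess of $J(\Omega+x)$ is thus at most $\omega(6x+Cp\log N)$. Theorem 2(b) completes the proof. ∎

**Part (c).** The following lemma is deterministic. Its first step uses the perturbation formula for outer inverses of Nashed and Chen (1993).

**Lemma 3.** *Let $P_0\in S^K$ have rank $r$ and $\chi(P_0)\le\chi$. Put $\gamma=1/2$ if $r=K$, and $\gamma=1/4$ otherwise. There are $c,C_1,C$, depending only on $K$ and $\chi$, such that the following holds for $0<\delta\le c$ and $t=C_1V\delta^{2\gamma}$. Every $(B,\Theta)\in\Gamma_K$ with $\|B\Theta-P_0\|\le\delta$ is within distance $Ct$ of $\mathcal F(A_tP_0)$.*

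*Proof.* Write $P=B\Theta$ and $\Delta=P-P_0$. Let $G$ attain $\chi(P_0)$.

STEP 1 (splitting the topic space). Put
$$G_1=(\mathrm{Id}+G\Delta)^{-1}G=G(\mathrm{Id}+\Delta G)^{-1}.$$
Then $\|G_1-G\|\le C\delta$. From $GPG=(\mathrm{Id}+G\Delta)G$ we obtain
$$G_1PG=G,\qquad G_1PG_1=G_1.\tag{6}$$
Thus $E=\Theta G_1B$ is an idempotent $K\times K$ matrix with $\|E\|\le C$. Its rank is
$$\operatorname{tr}E=\operatorname{tr}(G_1P)=\operatorname{rank}G_1=r.$$
Put $F=\mathrm{Id}-E$. Since $BE\Theta=PG_1P$ is within $C\delta$ of $P_0GP_0=P_0$,
$$\|BF\Theta\|\le C\delta.\tag{7}$$

STEP 2 (removing the redundant part). If $r=K$, then $F=0$, and we set $F_1=F_2=0$.

Otherwise let $\mathcal W$ be the range of $F$. Apply John's theorem to the seminorm $y\mapsto\|By\|_1$ on $\mathcal W$, modulo its kernel. It gives a symmetric positive semidefinite operator $T$ on $\mathcal W$ with
$$|Ty|\le\|By\|_1\le\sqrt K\,|Ty|.$$
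Let $Q$ be the orthogonal projection onto the eigenvectors of $T$ with eigenvalue greater than $\sqrt\delta$. Set $F_1=QF$ and $F_2=F-QF$. By (7),
$$|F_1\theta_d|\le|TF\theta_d|/\sqrt\delta\le C\sqrt\delta\quad\text{for every }d.$$
On the range of $F_2$ we have $|Ty|\le\sqrt\delta\,|y|$. Hence $\|F_1\Theta\|+\|BF_2\|\le C\sqrt\delta$.

In both cases $F_2F_1=0$, so $(\mathrm{Id}-F_2)(\mathrm{Id}-F_1)=E$.

STEP 3 (an exact real factorization). Define
$$B_1=(\mathrm{Id}+\Delta G)^{-1}B(\mathrm{Id}-F_2),\qquad 
\Theta_1=(\mathrm{Id}-F_1)\,\Theta\,(\mathrm{Id}-G_1P+GP_0).$$
This pair is within $C\delta^{2\gamma}$ of $(B,\Theta)$. By (6),
$$B_1\Theta_1=(\mathrm{Id}+\Delta G)^{-1}PG_1P(\mathrm{Id}-G_1P+GP_0)=(\mathrm{Id}+\Delta G)^{-1}PGP_0=P_0.$$

The column sums of $B_1$ are within $C\delta^{2\gamma}$ of one. Divide each column by its sum, and multiply the corresponding row of $\Theta_1$ by that sum. The resulting pair $(B_2,\Theta_2)$ has product $P_0$ and is still within $C\delta^{2\gamma}$ of $(B,\Theta)$. Moreover, $\mathbf 1'\Theta_2=\mathbf 1'B_2\Theta_2=\mathbf 1'$.

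STEP 4 (nonnegativity). The entries of $\Theta_2$ are at least $-z$, where $z=C\delta^{2\gamma}$. The $K\times K$ matrix $R=(\mathrm{Id}+z\mathbf 1\mathbf 1')/(1+Kz)$ has inverse $(1+Kz)\mathrm{Id}-z\mathbf 1\mathbf 1'$. Put $\Theta_3=R\Theta_2$ and $B_3=B_2R^{-1}$.

Then $\Theta_3$ is column stochastic and $B_3\Theta_3=P_0$. The matrix $B_3$ has unit column sums and entries at least $-C_1\delta^{2\gamma}$, which defines $C_1$. Because $e^t-1\ge t$, the choice $t=C_1V\delta^{2\gamma}$ makes $A_tB_3$ nonnegative. Thus $(A_tB_3,\Theta_3)\in\mathcal F(A_tP_0)$. Since $\|A_t-\mathrm{Id}\|\le2t$, this pair is within $Ct$ of $(B,\Theta)$. ∎

We finish with a monotonicity argument. One-parameter families of nested factorization problems appear, for another purpose, in Gillis (2012).

Write $P^{(s)}=A_sP_*$. The map $(B,\Theta)\mapsto(A_tB,\Theta)$ sends $\mathcal F(P^{(s)})$ into $\mathcal F(P^{(s+t)})$ and moves each pair by at most $2t$. Hence both
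$$\overline\lambda(P^{(s)})+2s\qquad\text{and}\qquad 2s-\underline\lambda(P^{(s)})$$
are nondecreasing in $s$. Let $\psi$ be their sum, so that $\psi(2)-\psi(0)\le9$.

If $G$ attains $\chi(P_*)$, the matrix $GA_{-s}$ shows that $\chi(P^{(s)})\le5\chi$ for $s\in[0,1]$. Let $P_0=P^{(s)}$. By the Cauchy–Schwarz inequality, $h(P)\le Cp\log N$ implies
$$\|P-P_0\|\le\delta:=2\sqrt{Cp\log N/N_{\min}}.$$
Put $t=C_1V\delta^{2\gamma}$. If $\delta>c$ or $t>1$, the claimed bound is trivial, because $d_H\le1$. Otherwise Lemma 3 gives
$$\omega(Cp\log N)\le\psi(s+t)-\psi(s)+Ct.$$

Now use part (b) with $x=\log N$, together with Theorem 3(b). Since $\bar\eta(V-1)\ge1$, we have $\min\{\zeta,1\}\le Ct$. Also $1/N\le Ct$. Therefore
$$\mathbb E_s\,d_H\big(\mathcal R_\varepsilon,I(P^{(s)})\big)\le\psi(s+t)-\psi(s)+Ct/\varepsilon.$$
The integral of $\psi(s+t)-\psi(s)$ over $[0,1]$ is at most $9t$. This proves the first claim. The second holds wherever the monotone function $\psi$ is differentiable, which is almost everywhere. ∎

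### A.6 Proof of Theorem 5

(a) This is the two-point argument of Low (1997). Let $(B,\Theta)$ attain $\omega(1/4)$, and put $P=B\Theta$. The laws of the corpus under $P$ and $P_0$ have Hellinger affinity at least $1-h(P)/2$. Their total variation distance is thus at most $\sqrt{h(P)}\le1/2$. An honest interval contains $\lambda(B,\Theta)$ with probability at least $1-a$ under $P$, and hence with probability at least $1/2-a$ under $P_0$.

(b) Let $P_0=B_*\Theta_*$ be a strictly positive factorization with $r$ topics. Let the $r\times K$ matrix $S$ merge topics $r,\dots,K$ into topic $r$. Let the $K\times r$ matrix $T$ split topic $r$ evenly among them. Both leave the other topics unchanged. Then $ST=\mathrm{Id}$, and $F=\mathrm{Id}-TS$ is a projection of rank $K-r$ with $SF=0$, $FT=0$ and $\mathbf 1'F=0$.

Because $K\le\min\{V,D\}$, we can choose $X$ with zero column sums, and $Y$, so that
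$$B_z=B_*S+zXF,\qquad\Theta_z=T\Theta_*+zFY$$
both have rank $K$ at $z=1$. For small $z>0$ the pair lies in $\Gamma_K$, and its product is $P_0+z^2XFY$. As $P_0$ is strictly positive, $h(B_z\Theta_z)\le CNz^4$.

We have $B_z=B_1(TS+zF)$ and $\Theta_z=(TS+zF)\Theta_1$, and the inverse of $TS+zF$ is $TS+F/z$. Hence both $K$th singular values are at least $cz$. On the other hand, $\lambda$ vanishes on $\mathcal F(P_0)$, because two factors of rank $K$ have a product of rank $K$. Taking $z$ to be a small multiple of $N^{-1/4}$ gives $\omega(1/4)\ge cN^{-1/4}$. Now apply (a).

(c) We use the standard second-moment method. Draw $y$ uniformly from $\{\pm1\}^D$. Independently, let $u\in\{\pm1\}^V$ consist of $V/2$ independent uniform signs followed by their negatives. Set $z^2=\sqrt{VD}/(2N)\le1$ and
$$P_{vd}=(1+zu_vy_d)/V.$$
Each such matrix lies in $S^2\subset S^K$. All have the same value of $h$, which is at least $Nz^2/6=\sqrt{VD}/12$.

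For two draws $(u,y)$ and $(\tilde u,\tilde y)$,
$$\mathbb E[\mathrm{LR}(P)\mathrm{LR}(\tilde P)]=\prod_d\Big(1+z^2y_d\tilde y_d\frac{u'\tilde u}{V}\Big)^{N/D}\le\exp\Big\{\frac{(u'\tilde u)(y'\tilde y)}{2\sqrt{VD}}\Big\}.$$
Averaging over independent $u,\tilde u$ gives at most $\exp\{(y'\tilde y)^2/(4D)\}$. Averaging this over independent $y,\tilde y$ gives at most $\sqrt2$.

The mixture of these laws thus has $\chi^2$ divergence at most $\sqrt2-1$ from the law under $P_0$, and total variation distance less than $1/2$. Under the mixture, an honest interval contains the common value of $\lambda$ with probability at least $1-a$. Since $I(P_0)=\{0\}$, the claim follows. ∎

### A.7 Proof of Theorem 6

Suppose that $\varepsilon_Ne^\Omega\to\infty$ in probability. By (3) and (5), the shortfall is at most $e^W/(\varepsilon_Ne^\Omega)$, which vanishes in probability. The excess vanishes by Theorem 4(a), because $\mathcal R_{\varepsilon_N}\subset\mathcal R_{1/2}$.

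Conversely, take the functionals of Theorem 1 with $M=K+1$, and put $\hat w=w(\hat P)$. By (2),
$$1-\overline m_{\varepsilon_N}(\lambda_j)\ge(1-\hat w)\big(1-\overline m_0(\lambda_j)\big).$$
Summing over $j$ and using Theorem 1(a) gives
$$\sum_j\big(1-\overline m_{\varepsilon_N}(\lambda_j)\big)\ge1-\hat w.$$
Consistency for these $K+1$ functionals therefore forces $\hat w\to1$ in probability. This is equivalent to $\varepsilon_Ne^\Omega\to\infty$.

For the last statement we use the main theorem of Hayashi (2021), which builds on Aoyagi and Watanabe (2005). For the uniform prior on $\Gamma_K$ and $P_0$ interior of rank $r$, it says that the real log canonical threshold of the squared Frobenius norm of $B\Theta-P_0$ is $\rho/2$, with multiplicity $\mu$. Our formula for $\rho$ collects its cases in one minimum. By the relation between this threshold and volumes (Watanabe, 2009, Theorem 7.1),
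$$\pi_P(\|P-P_0\|\le t)\asymp t^\rho\{\log(1/t)\}^{\mu-1}\qquad(t\to0).$$

Put $\nu_N=N^{-\rho/2}(\log N)^{\mu-1}$. Summing (3) over shells of width $N^{-1/2}$ gives $Z/L(P_0)\le Ce^{2W}\nu_N$.

On the ball $\|P-P_0\|\le N^{-1/2}$, the entries of $P$ are bounded away from zero for large $N$. Bounding KL by $\chi^2$ and then using Pinsker's inequality gives, on this ball,
$$\log\mathrm{LR}(P)\ge-C\sum_dN_d\|\tilde p_d-p_d\|_1^2\ge-C(1+W).$$
Hence $Z/L(P_0)\ge c\,e^{-CW}\nu_N$.

Finally, $1\le\mathrm{LR}(\hat P)\le e^W$ and $W=O_p(1)$. Thus $\Omega=\log(1/\nu_N)+O_p(1)$, which proves the equivalence. ∎

### A.8 Proof of Proposition 1

Duplicate each of the $r$ topics and leave any remaining topics unused. In one period, put all weight on the first copies. In the other, split each share evenly between the two copies, which halves every Herfindahl index. Each original index is at least $1/r$. Choosing either period for the split proves the first claim.

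For the second claim, draw a corpus from $P_0$ and then draw $P$ from the posterior. Almost surely $P$ has rank $K$. In every factorization of $P$, the rows of $\Theta$ then lie in the row space of $P$. Let $\mathcal V(P)\subset\mathbb R^{D/2}$ be spanned by the vectors
$$(x_{d+D/2}\,y_{d+D/2}-x_dy_d)_{d\le D/2},$$
where $x$ and $y$ range over that row space. Its dimension is at most $K(K+1)/2$. Let $Q$ be the orthogonal projection onto it.

The vector $(H_{d+D/2}-H_d)_{d\le D/2}$ belongs to $\mathcal V(P)$ and has norm at most $\sqrt{D/2}$. Therefore
$$\max_{\mathcal F(P)}|\lambda|\le\sqrt{2/D}\;|Q\mathbf 1|.$$

The law of $P$ is unchanged when documents $d$ and $d+D/2$ are exchanged. This exchange reverses the sign of coordinate $d$ in $\mathcal V(P)$. The off-diagonal entries of $Q$ thus have mean zero, and
$$\mathbb E|Q\mathbf 1|^2=\mathbb E\operatorname{tr}Q\le K(K+1)/2.$$
Equation (1) and Jensen's inequality complete the proof. ∎
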